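# THE PRICE OF UNLEARNING FROM LOGS: DECOYS, EXPLORATION, AND DELETION CAPACITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An interactive learner chooses which data to collect, so deleted users have shaped the data that remain. We ask how many users can be forgotten when no user can be queried again. In tabular reinforcement learning with $S$ states, $A$ actions and horizon $H$, keeping an $\epsilon$-optimal policy after deleting a fraction $\kappa$ of the users requires $A^{\Omega(\min\{H,\sqrt{\kappa SH/\epsilon}\})}$ episodes. Thus no learner with polynomial sample complexity can forget a constant fraction of its users. This holds for approximate unlearning, with unlimited memory and computation. Conversely, exact unlearning is possible with polynomially many episodes up to a fraction $\widetilde\Omega(\epsilon/(SAH))$. For any fixed number of actions, the threshold is therefore $\widetilde\Theta(\epsilon/(SH))$. For $m$-armed bandits we determine the tradeoff between regret before and after deletion. With $r$ deletions in $T$ rounds, the minimax regret is $\widetilde\Theta(\sqrt{mT}+(mrT)^{1/3})$. These costs vanish if the retained users can be queried again.

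## 1 INTRODUCTION

A tutoring service learns which lessons to offer by trying them on students. Later, one percent of the students ask to be forgotten. The service keeps the other records, but the lessons in those records were chosen in response to the students who left. Can it produce a good policy that no longer depends on them?

With a simulator for each student, it could retrain. A real service has only its log. Anonymous (2026) made this distinction precise and showed that one semi-bandit interaction can be erased using the log alone. That paper leaves repeated deletion open, and its regret lower bounds come from identification and a separate stability requirement. It does not say whether the lack of a simulator has a price of its own. We determine that price.

**Why should a log be insufficient?** If the output does not depend on the deleted users, we may replace them by any other users without changing its law. We choose replacements that steer exploration away from useful data. The output must then be good even though the log is poor. So a learner has to explore well under every possible behavior of the users who might leave, even when all its actual users are ordinary.

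**What does this cost?** In a bandit, the replacements can make a good arm look slightly worse. The learner must keep sampling arms that look bad, and its regret moves from $\sqrt T$ to $T^{2/3}$ as the number of deletions grows (Theorem 2). In a Markov decision process (MDP), they can hide the route to a rewarding state. Uninformed exploration is then exponentially slow. Moreover, each route can be hidden by different replacements, and the output must be independent of all of them. The losses add over nearly $SH$ routes (Theorem 1).

**What remains possible?** We give learners for which further deletions only shrink the set of responses a rerun needs. They support any sequence of deletions exactly. They match the bandit bound up to logarithms, and the MDP threshold up to logarithms and a factor $A$.

## 2 RELATED WORK

**Unlearning in sequential decisions.** Nguyen-Tang and Arora (2026) give exact unlearning for tabular MDPs. Their reconstruction may query an environment oracle, and their lower bound concerns stable learners. Anonymous (2026) removes the oracle for one deletion in semi-bandits. That paper also exhibits a particular learner that cannot be replayed from its log. Our lower bounds apply to every learner and assume no stability. Our bandit learner uses that paper's idea of deciding from extreme completions of the missing rewards.

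**Deletion capacity and retained information.** Sekhari et al. (2021) study deletion capacity in supervised learning, and Ye et al. (2026) study unlearning in offline bandits. There the dataset is given, so retraining on the remaining data is always an option. Radić et al. (2026) and Jayraj et al. (2026) ask what must be stored to support later deletions. Our unlearner may store everything it has seen. What it lacks was never collected.

**Corruption and exploration.** Our sampling levels are adapted from Lykouris et al. (2018). Lykouris et al. (2021) and Chen et al. (2021) bound regret in corrupted MDPs, where accuracy is measured under one corruption at a time. Unlearning needs a single output law that can be produced under all corruptions. Kwon et al. (2021) showed that a mixture of MDPs can hide a combination lock, and our decoys are a variant of that idea. Sharding for unlearning is due to Bourtoule et al. (2021). Our analysis of it uses a regret bound of Zhang et al. (2025). It also draws on the stopping arguments of R-max (Brafman and Tennenholtz, 2002) and on the inverse-count bonuses of Ménard et al. (2021).

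## 3 SETTING AND GUARANTEES

**Users and logs.** A user is a deterministic rule for responding to actions. A table $X=(X_1,\dots,X_T)$ lists $T$ users. The learner has a private random tape and meets each user once, in order. This is the *factual run*. Its log holds the tape and the observed responses.

After training, a request names a set $D\subseteq[T]$. An unlearner maps the log and $D$ to an output $Z(X,D)$, possibly at random. A *scheme* is a learner together with an unlearner.

**Forgetting.** A scheme is *$\delta$-forgetting for $r$ deletions* if

$$d_{\rm TV}\big(Z(X,D),Z(X',D)\big)\le\delta\quad\text{whenever }|D|\le r\text{ and }X,X'\text{ agree outside }D.\tag{1}$$

The distance is between laws. Our lower bounds use only (1), with $\delta=1/4$. The unlearner may even read the deleted users' logged responses.

Exact unlearning gives $\delta=0$, whether the reference run omits the deleted users, replaces them by dummies, or marks them as missing. Being within total variation $1/8$ of any such reference gives $\delta=1/4$.

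**Nested learners.** Our upper bounds satisfy a much stronger requirement. Let $X^{(-D)}$ be the table with the rows in $D$ replaced by a marker $\perp$. A learner sees the marker when that round ends. It may discard responses, and it acts only on its tape, the markers and its stored responses.

Call the learner *nested* if, for every table, tape and $D\subseteq D'$, each response stored by the run on $X^{(-D')}$ is also stored by the run on $X^{(-D)}$. Such a learner handles a request by rerunning itself on its current store. After any sequence of requests, its transcript and memory are identical to those of the run on the marked table. In particular, (1) holds with $\delta=0$ for every $r$. This is the cumulative form of the replay criterion of Anonymous (2026, Lemma A.4).

For all utility statements, users are i.i.d. and $D$ is fixed independently of the users and the tape.

**Tabular MDPs.** Episodes have $H$ steps and a fixed initial state. A user maps each triple $x=(h,s,a)\in\mathcal X=[H]\times[S]\times[A]$ to a reward in $\{0,1\}$ and a next state. Rewards in $[0,1]$ can be rounded with saved coins. An MDP generates users by drawing these entries independently from laws $P_x$.

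Let $V^\pi\in[0,1]$ be the expected reward per step of policy $\pi$, and let $V^\star$ be its maximum. The output is a policy, with error

$$\mathrm{err}(D)=V^\star-\mathbb E\,V^{Z(X,D)}.$$

**Bandits.** A user is a reward vector in $[0,1]^m$, and arm $a$ has mean $\mu_a$. Put $\mu^\star=\max_a\mu_a$. Let $R_T$ be the expected pseudo-regret of the factual run. The output assigns an arm $\hat a_t$ to each retained round. Its *erased regret* is

$$R_T(D)=\mathbb E\sum_{t\notin D}(\mu^\star-\mu_{\hat a_t}).$$

Deleted rounds are not charged. Our lower bound also allows $\hat a_t$ to use later observations, so it covers the recommendation of a single arm.

## 4 THE COST OF FORGETTING WITHOUT A SIMULATOR

If retained users can be queried again, rerunning an optimal learner on them is exact. Deleting up to half the users then leaves the usual rates unchanged. The following results show what is lost without that access. The notation $\widetilde O$ hides logarithmic factors.

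**Theorem 1 (Deletion cost in MDPs).** *Let $S\ge4$, $A\ge2$, $0<\epsilon<1/8$ and $1\le r\le T$. Put $\ell=\lceil\log_A(8T)\rceil+4$.*

*(a) Suppose a scheme is $1/4$-forgetting for $r$ deletions and has $\mathrm{err}(D)\le\epsilon$ for every MDP and every $|D|\le r$. If $H\ge2\ell$, then*

$$T\ \ge\ \frac{rSH}{512\,\epsilon\,\ell^2}.\tag{2}$$

*(b) A nested learner has $\mathrm{err}(D)\le\epsilon$ for every MDP and every $|D|\le r$, using*

$$T=\widetilde O\Big(\underbrace{\frac{rSAH}{\epsilon}}_{\text{deletion}}+\underbrace{\frac{S^3A^2H^2}{\epsilon^2}}_{\text{estimation}}\Big)\tag{3}$$

*episodes. The hidden logarithms involve only $S,A,H$ and $1/\epsilon$.*

**Corollary 1 (The deletion threshold).** *Write $\kappa=r/T$. For every $H$, a scheme with the guarantees in Theorem 1(a) needs*

$$T\ \ge\ \tfrac18\,A^{\min\{H/2,\ \sqrt{\kappa SH/(512\epsilon)}\}-5}.\tag{4}$$

*A nested learner tolerates $\kappa=\widetilde\Omega(\epsilon/(SAH))$ with $T=\widetilde O(S^3A^2H^2/\epsilon^2)$.*

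For example, let $\Lambda=\log(SAH/\epsilon)$ and $H\ge\Lambda^2$. Then (4) is superpolynomial once $\kappa\ge\epsilon\Lambda^4/(SH)$. For fixed $A$, the largest fraction that polynomial-sample learning can forget is therefore $\widetilde\Theta(\epsilon/(SH))$. For fixed $\kappa$ and $S\ge H$, the bound is $A^{\Omega(H)}$.

**Why the factor $SH$ appears.** The hard MDP contains about $SH/\ell$ short combination locks. Each is entered with probability about $\kappa/\ell$. Replacing the deleted users by decoys can hide the code of any one lock. By (1), the output does not know that code when the deleted users are ordinary either. We apply this argument to each lock separately and add the losses.

**Theorem 2 (Regret tradeoff in bandits).** *Let $T\ge m\ge2$ and $R\ge\sqrt{mT}$.*

*(a) Let $1\le r\le T/2$. If a scheme is $1/4$-forgetting for $r$ deletions and has $R_T\le R$ on every instance, then for some instance and some $|D|\le r$,*

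$$R_T(D)\ \ge\ 2^{-11}\sqrt{mrT/R}.\tag{5}$$

*(b) A nested learner that receives only $m,T,R$ satisfies, on every instance and for every $D$,*

$$R_T(D)\ \le\ C\log^3(T)\Big(R+\sqrt{m|D|T/R}\Big).\tag{6}$$

*Here $C$ is an absolute constant, and $D=\varnothing$ gives the factual regret.*

A learner with factual regret of order $\sqrt T$ thus has erased regret at least of order $T^{3/4}$ when a constant fraction of its users leaves. Balancing the two regrets gives the next result.

**Corollary 2 (Minimax regret).** *For $T\ge m\ge2$ and $1\le r\le T/2$, the minimax value of $\max\{R_T,\max_{|D|\le r}R_T(D)\}$ is*

$$\widetilde\Theta\big(\sqrt{mT}+(mrT)^{1/3}\big).\tag{7}$$

*This holds over nested learners and over all $1/4$-forgetting schemes. For product semi-bandits that choose one of $m$ disjoint blocks of $w$ arms at each of $d$ positions, the value is $dw$ times (7).*

Up to logarithms, $\sqrt{mT}$ users can be forgotten for free, and no more. At $r=\Theta(T)$ the rate is $m^{1/3}T^{2/3}$, which is that of uniform exploration followed by commitment.

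## 5 EXACT REPLAY WITH NESTED LEARNERS

**Exploration that ignores rewards.** For MDPs, we split the users into shards that explore independently. A deletion spoils at most one shard, so shards should be short. Ours have $\widetilde O(SAH/\epsilon)$ episodes, which is in general too few to learn an $\epsilon$-optimal policy. Each shard runs the regret minimizer MVP of Zhang et al. (2025) and tells it that all rewards are zero. Its regret guarantee forces it to search wherever a reward could be hidden. Pooling many shards then gives an accurate model.

> **Algorithm 1. Sharded exploration**
>
> *Inputs:* $r$, and integers $K,G$ specified in Appendix C.
>
> 1. Form $G+r$ shards of $K$ consecutive users, with independent tapes.
> 2. In each shard, run MVP with $S+1$ states and horizon $2H$. Give it the real transitions for $H$ steps, then $H$ simulated steps in which the state stays fixed. Report every reward as zero. Store the real trajectories and rewards.
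> 3. At a shard's first marker, stop storing and serve a fixed policy for the rest of that shard.
> 4. Pool the first $G$ shards that have no marker. Output an optimal policy of their empirical MDP.

**Elimination that deletion can only accelerate.** For bandits, we need decisions that tolerate many missing rewards. Ordinary elimination explores longer when data are missing, so its rerun can leave the log. Our rule stops earlier instead. It compares each arm's lowest completion with a benchmark built from highest completions. A reserve keeps the best arm alive. Several levels use different reserves, and a larger reserve is paid for by a lower sampling rate.

Let $J=\lceil\log_2T\rceil$ and $\iota=\log(4mJT^2)$. For each level $j\in[J]$, put

$$q_j=\frac{2^{-j}}m,\qquad \beta_j(n)=\sqrt{\frac{2\iota}{q_jn}}+\frac{\iota}{q_jn},\qquad w_j(t)=2\beta_j(t)+\frac{2^jR}{t}.$$

The tape gives each round an independent label $\lambda_t$. It equals each pair $(j,a)\in[J]\times[m]$ with probability $q_j$, and is blank otherwise. With markers at $D$, define $n_t=|[t]\setminus D|$ and

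$$F_{j,a}(t)=\sum_{u\le t,\,u\notin D}\mathbf 1\{\lambda_u=(j,a)\}X_{u,a},\qquad Y_{j,a}(t)=\sum_{u\le t,\,u\in D}\mathbf 1\{\lambda_u=(j,a)\}.$$

The lowest and highest completions are

$$\underline z_{j,a}(t)=\frac{F_{j,a}(t)}{q_jt},\qquad \overline z_{j,a}(t)=\frac{F_{j,a}(t)+Y_{j,a}(t)}{q_jt}.$$

> **Algorithm 2. Nested elimination**
>
> Initially every pair $(j,a)$ is open and has ceiling $c_{j,a}=\infty$. The incumbent is arm 1. In round $t$:
>
> 1. If $\lambda_t$ is an open pair $(j,a)$, *probe*: serve $a$ and store its reward if present. Otherwise serve the incumbent and store nothing.
> 2. For each open pair, set $c_{j,a}\leftarrow\min\{c_{j,a},\ \overline z_{j,a}(t)+w_j(t)\}$.
> 3. Put $B_j=\max_a c_{j,a}$, including closed pairs. Permanently close each open pair with $\underline z_{j,a}(t)+5w_j(t)<B_j$.
> 4. Make the incumbent the arm of an open pair maximizing $F_{j,a}(t)/(q_jn_t)-\beta_j(n_t)$. Use arm 1 if $n_t=0$ or no pair is open.

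Closed pairs remain in the benchmark for a reason. The factual run may keep observing an arm that the erased run has closed. Since ceilings never rise, these observations cannot lift the factual benchmark above the erased one.

**Theorem 3 (Nested learners).** *Algorithms 1 and 2 are nested on every table. Algorithm 1 attains (3), and Algorithm 2 attains (6).*

## 6 CONCLUSION

Unlearning from a log limits how adaptively data can be collected. In bandits this limit raises regret. In MDPs it rules out efficient learning beyond a small deletion fraction.

Three quantitative questions remain for MDPs. The deletion terms in (2) and (3) differ by a factor $A$. The estimation term in (3) is not optimized. We also do not know whether the exponent in (4) is sharp. Our learners are not claimed to satisfy the additional stability constraints of earlier work, and their utility is proved only for requests independent of the run.

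## PROOF GUIDE

| Result | Proof route |
|---|---|
| Theorem 1(a) and (4) | Lemma A.1, then Appendix B |
| Theorem 1(b) and the rest of Corollary 1 | Appendix C |
| Theorem 2(a) | Lemma A.1, then Appendix D |
| Theorem 2(b) and Corollary 2 | Appendix E |
| Theorem 3 | Appendices C and E |

## A REPLACING THE DELETED USERS

Extend a $\delta$-forgetting scheme by returning a fixed output when $|D|>r$. Then (1) holds for every $D$.

Let $P$ and $Q$ be laws on users. Include each index in $D$ independently with probability $p$. In the *ordinary experiment*, the table is $X\sim P^{\otimes T}$, independently of $D$. In the *substituted experiment*, the table $X'$ is obtained by redrawing the rows in $D$ independently from $Q$.

**Lemma A.1 (Substitution).** *The rows of $X'$ are i.i.d. from $(1-p)P+pQ$. For every $[0,1]$-valued function $f$,*

$$\big|\mathbb Ef(Z(X,D),D)-\mathbb Ef(Z(X',D),D)\big|\le\delta.$$

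*Also, $\Pr(|D|>r)\le pT/r$.*

*Proof.* The first claim holds by construction. For the second, condition on $(X,X',D)$ and apply (1). The third is Markov's inequality. □

## B THE LOWER BOUND FOR MDPS

### B.1 Many short locks

Set

$$n=\ell-1,\quad W=\Big\lfloor\frac H{2\ell}\Big\rfloor,\quad N=W(S-3),\quad p=\frac r{4T},\quad \alpha=\min\Big\{\frac1N,\frac pn\Big\}.$$

Since $H\ge2\ell$ and $S\ge4$, we have $N\ge SH/(16\ell)$.

The states are an initial *hub*, absorbing states *good* and *bad*, and $S-3$ *lanes*. Divide the first $W\ell$ steps into $W$ windows of length $\ell$. A *lock* is a pair of a window and a lane.

At the first step of window $b$, under any action, the hub moves to each lane with probability $\alpha/(1-(b-1)(S-3)\alpha)$. Otherwise the process stays at the hub. These probabilities are valid because $N\alpha\le1$. Every policy enters each lock with probability exactly $\alpha$.

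Lock $j$ has a code $\theta^j\in[A]^n$. The remaining $n$ steps of its window are its *positions*. At position $i$, action $\theta^j_i$ *advances*: the process stays in the lane, or moves to good if $i=n$. Any other action *ejects* it to bad. The reward is one in state good after step $W\ell$, and zero otherwise. Unspecified transitions leave the state fixed.

For a possibly randomized, history-dependent policy $\pi$, let $\pi_j(c)$ be the probability that it plays the word $c\in[A]^n$ if it enters lock $j$ and is kept in the lane. This is a distribution on words, defined without reference to the codes. Since at least $H/2$ steps carry reward,

$$V^\star-V^\pi\ \ge\ \frac\alpha2\sum_{j=1}^N\big(1-\pi_j(\theta^j)\big).\tag{B.1}$$

### B.2 Decoys for one lock

Fix a lock $j$ and write $\theta=\theta^j$. For $i\in[n]$, *decoy $i$* is the user who always moves from the hub into lock $j$ and then responds as follows.

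- Before position $i$, every action advances.
- At position $i$, action $\theta_i$ ejects and every other action advances.
- After position $i$, the ordinary rule applies.

Its rewards and its behavior in good and bad are ordinary. Given a word, a user's *exit* is the position at which it is ejected, or $n+1$ if it reaches good.

**Lemma B.1 (Every exit occurs once).** *For each word $c\in[A]^n$, the exits of an ordinary entrant and the $n$ decoys form a permutation of $[n+1]$.*

*Proof.* Let $e_1<\dots<e_k$ be the positions where $c$ differs from $\theta$, and put $e_{k+1}=n+1$. The ordinary entrant exits at $e_1$. Decoy $e_s$ exits at $e_{s+1}$. Every other decoy $i$ exits at $i$. □

Let $P$ be the user law of the MDP. Let $Q$ give probability $(1-p)\alpha/p$ to each decoy, and its remaining probability to a user who never leaves the hub. This is valid because $n\alpha\le p$.

**Lemma B.2 (The code stays hidden).** *Fix the other codes and draw $\theta$ uniformly. In the substituted experiment, the output policy satisfies $\mathbb E\,\pi_j(\theta)\le1/4$.*

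*Proof.* The tape and the earlier trajectories determine the word $c^t$ that the learner would play in episode $t$ if it entered lock $j$ and stayed in the lane. If the user does enter, the trajectory is determined by this information and the exit.

An ordinary entrant and each of the $n$ decoys all occur with probability $(1-p)\alpha$. By Lemma B.1, each exit therefore has probability $(1-p)\alpha$, whatever $\theta$ and $c^t$ are. Episodes that do not enter lock $j$ do not involve $\theta$.

Let $\Gamma$ consist of the full log and the membership in $D$ of all episodes that do not enter lock $j$. Induction over episodes shows that $\Gamma$ is independent of $\theta$.

The unlearner also learns which entrants belong to $D$. Put $k=n-3=\lceil\log_A(8T)\rceil$. Let $E$ be the event that some $c^t$ agrees with $\theta$ in its first $k$ letters. The words are functions of $\Gamma$, so

$$\Pr(E)\le TA^{-k}\le1/8.$$

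By Lemma B.1, an entrant is ordinary exactly when its exit is the first position where its word differs from $\theta$. Outside $E$, that position is determined by $\Gamma$ and $\theta_{1:k}$. Thus $E$ is a function of $(\Gamma,\theta_{1:k})$, and outside $E$ so is the unlearner's entire input.

The last three letters of $\theta$ are uniform given $(\Gamma,\theta_{1:k})$. Hence $\mathbb E[\pi_j(\theta)\mathbf 1_{E^c}]\le A^{-3}\le1/8$. Adding $\Pr(E)$ proves the claim. □

### B.3 Adding the losses

*Proof of Theorem 1(a).* Draw all codes independently and uniformly. For each lock $j$, apply Lemma A.1 with that lock's decoys and average over the codes. Lemma B.2 gives

$$\mathbb E\,\pi_j(\theta^j)\le\tfrac14+\tfrac14$$

in the ordinary experiment. This experiment is the same for every $j$. Since $\Pr(|D|>r)\le1/4$,

$$\mathbb E\big[(1-\pi_j(\theta^j))\mathbf 1\{|D|\le r\}\big]\ge\tfrac14.$$

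Sum over $j$ and use (B.1). For some fixed codes and some fixed $D$ with $|D|\le r$,

$$\mathrm{err}(D)\ \ge\ \frac{N\alpha}8\ \ge\ \frac18\min\Big\{1,\frac{rSH}{64\,T\ell^2}\Big\}.$$

As $\epsilon<1/8$, this proves (2). □

For (4), either $\ell>H/2$, or (2) gives $\ell\ge\sqrt{\kappa SH/(512\epsilon)}$. In both cases use $8T\ge A^{\ell-5}$.

## C SHARDED EXPLORATION

Adding markers only shortens the stored prefix of each shard, and the policies within that prefix do not change. Hence Algorithm 1 is nested. It remains to bound its error.

### C.1 From a regret bound to coverage

We use the following result.

**Fact C.1 (Zhang et al., 2025, Theorem 2).** *Consider a time-inhomogeneous MDP with $S'$ states, $A$ actions, horizon $H'$, rewards in $[0,1]$ and optimal expected total reward $v^\star$. Without knowing $v^\star$, MVP has expected regret over $K$ episodes at most*

$$C_0\sqrt{S'AH'^2Kv^\star}\,\log^5(S'AH'K),$$

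*where $C_0$ is an absolute constant.*

For $u:\mathcal X\to[0,1]$, imagine that each visit to $x$ independently rings an *alarm* with probability $u(x)$. Let $\omega(u)$ be the largest probability, over policies, that an episode rings an alarm. Alarms occur only in the analysis.

**Lemma C.2 (Coverage).** *If an unmarked shard rings some alarm with probability at most $1/4$, then*

$$\omega(u)\le\epsilon_K:=C_1SAH\log^{10}(2SAHK)/K$$

*for an absolute constant $C_1$.*

*Proof.* Modify the horizon-$2H$ MDP presented to MVP. An alarm now sends the process to the extra state. That state is absorbing and pays one in each of the last $H$ steps. All other rewards remain zero. Writing $\omega=\omega(u)$, the optimal value is $H\omega$.

Run MVP on the modified MDP. Until its first alarm, this run can be coupled to coincide with the shard. So the first episode $\sigma$ with an alarm satisfies $\Pr(\sigma\le K)\le1/4$.

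Let $g_k\le\omega$ be the alarm probability of the policy used in episode $k$. Then $\sum_k\mathbb E[g_k\mathbf 1\{\sigma\ge k\}]=\Pr(\sigma\le K)$, and $\mathbb E[g_k\mathbf 1\{\sigma<k\}]\le\omega/4$. Hence $\sum_k\mathbb Eg_k\le1/4+K\omega/4$.

The expected regret is $H\sum_k(\omega-\mathbb Eg_k)$. Fact C.1 now gives

$$\tfrac34K\omega-\tfrac14\ \le\ 2C_0\sqrt{(S+1)AH\cdot K\omega}\ \log^5\big(2(S+1)AHK\big).$$

Solving for $K\omega$ proves the claim. □

### C.2 Pooling the shards

Put $\gamma=\epsilon/6$ and $\lambda=1/(4|\mathcal X|)$. Let $K$ be the least power of two with $\epsilon_K\le\gamma$. Let $G$ be the least positive integer with $\lambda G\ge2b/\gamma$, where

$$b=(2S+1)\log(GK+1)+\log(2|\mathcal X|/\gamma).$$

Then $K=\widetilde O(SAH/\epsilon)$ and $G=\widetilde O(S^2AH/\epsilon)$. The total $T=(G+r)K$ has the form (3).

Fix $D$ with $|D|\le r$. At least $G$ shards are unmarked, and the first $G$ of them are i.i.d. Let $N(x)$ count their visits to $x$. Let $\widehat P_x$ be the empirical law of the reward and next state, chosen arbitrarily if $N(x)=0$.

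**Lemma C.3 (Errors are charged to alarms).** *There is a deterministic $u$ with $\omega(u)\le\gamma$ such that, with probability at least $1-\gamma$,*

$$(1-u(x))\,\mathrm{KL}(\widehat P_x\|P_x)\le\gamma\,u(x)\qquad\text{whenever }u(x)<1.\tag{C.1}$$

*Proof.* Let $N_1(x)$ count the visits of one shard. The polynomial $\phi_x(v)=1-\mathbb E(1-v)^{N_1(x)}$ is nondecreasing on $[0,1]$ and vanishes at zero. Let $u(x)$ be the largest $v\in[0,1]$ with $\phi_x(v)\le\lambda$. A shard rings some alarm with probability at most $|\mathcal X|\lambda=1/4$. Lemma C.2 gives $\omega(u)\le\gamma$.

Suppose $u(x)<1$. Then $\phi_x(u(x))=\lambda$, so independence of the shards gives $\mathbb E(1-u(x))^{N(x)}\le e^{-\lambda G}$. By Markov's inequality, except with probability $e^{-\lambda G/2}\le\gamma/(2|\mathcal X|)$,

$$N(x)\log\frac1{1-u(x)}\ge\frac{\lambda G}2.$$

In particular $N(x)\ge1$. Using $(1-v)\log\frac1{1-v}\le v$, we obtain

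$$\frac{1-u(x)}{N(x)}\le\frac{2u(x)}{\lambda G}\le\frac{\gamma u(x)}b.\tag{C.2}$$

The successive outcomes at $x$ can be realized as an i.i.d. sequence from $P_x$, on at most $2S$ values. The empirical law of its first $n$ terms has divergence above $b/n$ with probability at most $(n+1)^{2S}e^{-b}$ (Cover and Thomas, 2006, Theorem 11.2.1). Take a union bound over $x$ and $n\le GK$. Except with probability $\gamma/2$, every visited $x$ has $\mathrm{KL}(\widehat P_x\|P_x)\le b/N(x)$. Combine this with (C.2). □

*Proof of Theorem 1(b).* Assume (C.1) and fix any policy $\pi$. Stop an episode at its first alarm, before drawing that step's outcome. Let $\mathbb P$ and $\widehat{\mathbb P}$ be the laws of the stopped trajectory in the true and empirical MDPs. Let $\hat d(x)$ be the probability under $\widehat{\mathbb P}$ of arriving at $x$. The chain rule gives

$$\mathrm{KL}(\widehat{\mathbb P}\|\mathbb P)=\sum_{x:u(x)<1}\hat d(x)(1-u(x))\,\mathrm{KL}(\widehat P_x\|P_x)\le\gamma\sum_x\hat d(x)u(x)=\gamma\,\widehat{\mathbb P}(\text{alarm}).$$

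Put $\tau=d_{\rm TV}(\widehat{\mathbb P},\mathbb P)$. Since $\mathbb P(\text{alarm})\le\gamma$, Pinsker's inequality yields $2\tau^2\le\gamma(\gamma+\tau)$. Thus $\tau\le\gamma$ and $\widehat{\mathbb P}(\text{alarm})\le2\gamma$.

Let $g$ be the reward per step on trajectories with no alarm, and zero on the others. Write $\widehat V^\pi$ for the empirical value. Then

$$0\le V^\pi-\mathbb E_{\mathbb P}g\le\gamma,\qquad 0\le\widehat V^\pi-\mathbb E_{\widehat{\mathbb P}}g\le2\gamma,\qquad|\mathbb E_{\mathbb P}g-\mathbb E_{\widehat{\mathbb P}}g|\le\gamma.$$

So $-3\gamma\le V^\pi-\widehat V^\pi\le2\gamma$ for every $\pi$. An empirically optimal policy loses at most $5\gamma$. Failure of (C.1) adds at most $\gamma$ in expectation, giving $\mathrm{err}(D)\le\epsilon$. □

Taking $r=G$ gives $T=2GK$ and $\kappa=1/(2K)$, which completes Corollary 1.

## D THE LOWER BOUND FOR BANDITS

*Proof of Theorem 2(a).* Set $p=r/(16T)$ and $\eta=\frac1{16}\sqrt{pm/R}$. Since $R\ge m$, we have $\eta\le1/16$.

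Under $P$, the arms are independent Bernoulli variables. Arm 1 has mean $1/2+\eta$ and the others have mean $1/2$. For $i\ge2$, let $P_i$ raise arm $i$ to $1/2+2\eta$. Let $Q$ be the point mass on $(1,0,\dots,0)$. Let $I$ be uniform on $\{2,\dots,m\}$.

In the substituted experiment for $(P,Q)$, the factual learner faces the instance $\nu=(1-p)P+pQ$. Every arm $i\ge2$ has gap at least $p$ under $\nu$. The pull counts therefore satisfy

$$\sum_{i\ge2}\mathbb E_\nu N_i\le R/p.$$

Compare the joint laws of the log and $D$ in the substituted experiments for $(P,Q)$ and $(P_i,Q)$. Only retained pulls of arm $i$ contribute to their divergence. Each contributes $-\frac12\log(1-16\eta^2)\le16\eta^2$. Averaged over $I$, the divergence is at most

$$\frac{16\eta^2R}{p(m-1)}\le\frac18.$$

By Pinsker's and Jensen's inequalities, the average total variation is at most $1/4$.

Let $f$ be the fraction of retained rounds to which the output assigns arm 1, with $f=0$ if there are none. Apply Lemma A.1 to both experiments. In the ordinary experiments,

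$$\mathbb E_P[1-f]+\mathbb E_{P_I}[f]\ge1-2\cdot\tfrac14-\tfrac14=\tfrac14.$$

Restricting both expectations to $|D|\le r$ loses at most $2/16$. On that event at least $T/2$ rounds remain. Each arm other than 1 costs $\eta$ under $P$, and arm 1 costs $\eta$ under $P_i$. Hence

$$\mathbb E\big[\big(R_T^{P}(D)+R_T^{P_I}(D)\big)\mathbf 1\{|D|\le r\}\big]\ \ge\ \frac{\eta T}{16}.\tag{D.1}$$

Some instance and some $|D|\le r$ therefore have erased regret at least $\eta T/32=2^{-11}\sqrt{mrT/R}$. □

The proof uses the factual regret bound only on $\nu$.

## E NESTED ELIMINATION

### E.1 Exactness

**Lemma E.1 (Containment).** *Fix a table, a tape and $D\subseteq D'$. Use primes for the run with markers at $D'$. After every round, each pair open in the primed run is open in the other run, and $c'_{j,a}\ge c_{j,a}$ for all pairs.*

*Proof.* Use induction over rounds. Since rewards lie in $[0,1]$, further markers give $\underline z'\le\underline z$ and $\overline z'\ge\overline z$.

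A pair that starts the round open in the primed run is open in both runs, so its update preserves $c'\ge c$. For any other pair, $c'$ stays fixed and $c$ cannot rise. Thus $B'_j\ge B_j$. A pair that passes the primed test satisfies

$$\underline z+5w_j(t)\ge\underline z'+5w_j(t)\ge B'_j\ge B_j,$$

and so passes the other test. □

Rewards are stored only in probes of open pairs. Hence Algorithm 2 is nested.

### E.2 Accuracy of a level

Fix $D$. For the analysis, define $F_{j,a}(t)$ and $Y_{j,a}(t)$ for closed pairs as well. Each is a sum of independent $[0,1]$-valued variables with variances at most $q_j$. Bernstein's inequality and a union bound give an event $\mathcal E_D$, of probability at least $1-1/T$, on which

$$|F_{j,a}(t)-q_jn_t\mu_a|\le\sqrt{2q_jn_t\iota}+\iota,\qquad|Y_{j,a}(t)-q_j(t-n_t)|\le\sqrt{2q_jt\iota}+\iota\tag{E.1}$$

for all $j,a,t$. Fix an optimal arm $a^\star$.

**Lemma E.2 (A sufficient reserve).** *On $\mathcal E_D$, suppose $2^jR\ge|D|$. Then $(j,a^\star)$ never closes. Every pair $(j,a)$ open after round $t$ has $\mu^\star-\mu_a\le6w_j(t)$.*

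*Proof.* Write $w=w_j(t)$. By (E.1), both completions are within $2\beta_j(t)+|D|/t\le w$ of $\mu_a$. Thus every ceiling at level $j$ is at least its arm's mean. A ceiling updated in round $t$ is at most $\mu_a+2w$.

We show by induction that closed pairs have ceilings at most $\mu^\star$. If this holds before round $t$, then $\mu^\star\le B_j\le\mu^\star+2w$. A pair that closes in this round has

$$c_{j,a}\le\mu_a+2w\le\underline z_{j,a}+3w<B_j-2w\le\mu^\star.$$

This completes the induction.

The optimal arm has $\underline z+5w\ge\mu^\star+4w\ge B_j$, so it stays open. Every survivor has $\mu_a\ge\underline z_{j,a}-w\ge B_j-6w\ge\mu^\star-6w$. □

### E.3 Regret

*Proof of Theorem 2(b).* We bound probes and incumbent rounds separately.

*Probes.* By Lemma E.1, every probe of the erased run is a probe of the same arm in the factual run. In that run, Lemma E.2 applies at every level. The next label is independent of the current open pairs. The expected probe regret is therefore at most

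$$2+6\sum_{j=1}^J2^{-j}\sum_{t=1}^Tw_j(t)=O\big(\sqrt{\iota mT}+J(\iota m+R)\log T\big)=O(R\log^3T).$$

The additive 2 covers the first round and the failure of $\mathcal E_\varnothing$.

*Incumbents.* Let $j\ge1$ be least with $2^jR\ge|D|$. Then $j\le J$, and

$$1/q_j\le2m\max\{1,|D|/R\}\le2T.$$

On $\mathcal E_D$, the pair $(j,a^\star)$ stays open. By (E.1), its index in step 4 is at least $\mu^\star-2\beta_j(n_t)$. Every index is at most its own arm's mean. So at the $(n+1)$st retained round, for $n\ge1$, the incumbent has gap at most $2\beta_j(n)$. Its expected total regret is at most

$$2+2\sum_{n=1}^T\beta_j(n)=O\Big(\log^2(T)\sqrt{T/q_j}\Big)=O\Big(\log^2(T)\big(\sqrt{mT}+\sqrt{m|D|T/R}\big)\Big).$$

Adding the two bounds proves (6). □

### E.4 The minimax law

*Proof of Corollary 2.* For the upper bound, use (6) with $R=\sqrt{mT}+(mrT)^{1/3}$.

For the lower bound, let a scheme have worst-case value $v$. The classical bandit bound gives $v\ge c\sqrt{mT}$ for an absolute $c>0$ (Auer et al., 2002, Theorem 5.1). Apply (5) with $R=\max\{v,\sqrt{mT}\}=O(v)$. This yields $v^3=\Omega(mrT)$.

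For products, run one copy of Algorithm 2 per position on the block-average rewards. The combined learner is nested, and its regret is $w$ times the sum of the $d$ regrets.

Conversely, let a product scheme have worst-case value $dwv$, and fix a prior on $m$-armed instances. Place a real $m$-armed problem at a uniformly random position, copying each reward across its block. Simulate the other positions with independent instances from the prior, keeping their rows on the tape. The resulting $m$-armed scheme satisfies (1). By symmetry, its prior-averaged factual regret is at most $v$, and so is its prior-averaged erased regret for each $|D|\le r$.

The classical bound is proved by averaging over a prior, so again $v\ge c\sqrt{mT}$. Now put $R=\max\{3v,\sqrt{mT}\}$, and use the prior that gives weight $1/3$ to each of $\nu$, $P$ and $P_I$ from Appendix D. The factual regret on $\nu$ is at most $R$. Then (D.1) gives $3v\ge\eta T/16$, and hence $v^3=\Omega(mrT)$. □
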